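# Order-Tight Limits on the Protection of Innovation Sharing against Colluding Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maity and Mai showed that transmitting state increments (innovations) hides an agent's final state from a class of eavesdroppers acting alone. They left open the case of several adversaries that communicate. We determine, up to constant factors, the minimax mean-square protection against $k\ge2$ adversaries that tap distinct nodes, intercept independently with a fixed probability $\gamma$, and pool their records in an arbitrary estimator. For every nonincreasing convergence envelope that decays at most geometrically, the protection is of order $1/k$ times the effective resistance of an explicit ladder network. We then treat their algorithm DICO, with the EXTRA update, on smooth $\nu$-strongly convex problems in dimension at least two. Here we assume zero initial states, symmetric weights, and a step size $\alpha$ that is small relative to the spectral gap. With $\rho=1-\alpha\nu$, the protection is of order $1/k$ if $\gamma<\rho^2$, of order $1/(k\log^2k)$ if $\gamma=\rho^2$, and of order $k^{-2\log\rho/\log\gamma}$ if $\gamma>\rho^2$.

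## I. Introduction

The value on which a network agrees is often what an eavesdropper wants to learn. One way to hide it without keys or loss of accuracy is to exploit the messages that the eavesdropper misses. If the agents transmit only increments, each missed message can leave a permanent error. This idea underlies the state-secrecy codes of Tsiamis, Gatsis and Pappas [2] and the consensus protocol of [3].

Maity and Mai [1] applied it to general convergent systems and to distributed optimization. They computed the error of a single adversary that replaces each missed increment by a multiple of its previous estimate, and they related this error to the quadratic variation of the trajectory. They named multiple communicating adversaries as a direction for future work. Collusion matters here because all nodes converge to the same point, so every tapped node gives another view of the same secret.

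Related work uses other threat models. Maity and Chakrabarti [4] study one compromised client in federated learning, with a prescribed estimator. Kherani and Mitra [5] allow all uplinks to be tapped, but use Gaussian channels and a secret side channel. Results on colluding participants, such as [6], protect local information rather than the common limit. We know of no matching upper and lower bounds for coalitions in the model of [1].

*Contributions:* We give such bounds for general convergent dynamics (Theorem 1), for the best keyless lossless code (Theorem 2), and for the Distributed Innovation-shared Consensus Optimization (DICO) algorithm of [1] (Theorem 3). For convergence at rate $\rho^t$, put $\beta=\log\rho^2/\log\gamma$. The protection against $k$ adversaries has the following order.

| | $\gamma<\rho^2$ $(\beta<1)$ | $\gamma=\rho^2$ | $\gamma>\rho^2$ $(\beta>1)$ |
|---|---|---|---|
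| Best code, arbitrary dynamics | $k^{-\beta}$ | $1/k$ | $k^{-\beta}$ |
| Innovations, arbitrary dynamics | $1/k$ | $1/(k\log k)$ | $k^{-\beta}$ |
| DICO, under Assumption 2 | $1/k$ | $1/(k\log^2k)$ | $k^{-\beta}$ |

Thus innovation sharing is order-optimal among these codes exactly when $\gamma>\rho^2$. For slow dynamics it is far from optimal. To retain a constant fraction of the initial uncertainty, it needs a time constant of order $k$, whereas the best code needs only $\log k$.

Several tools are borrowed. Our attack combines inverse-probability weighting [8] with composite estimation from repeated surveys [9]. The link between relative measurements and effective resistance appears in [10], and our lower bounds use the van Trees inequality [11]. The analysis of DICO uses weighted sector bounds as in [12], and the idea of fitting a convex function to prescribed gradients as in [13].

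*Organization:* Section II states the problem. Section III treats general dynamics, and Section IV treats distributed optimization. The longer proofs are in the Appendix.

*Notation:* Let $\bar\gamma=1-\gamma$. For a set $\mathcal K$ of nodes, $x^{\mathcal K}_t$ and $\xi_t^{\mathcal K}$ denote the averages of $x_{i,t}$ and $\xi_{i,t}$ over $i\in\mathcal K$. We write $a\asymp b$ if $a/b$ lies between two positive constants. These constants, and those denoted by $C$, never depend on $k$, the number of nodes, or the dimension.

## II. Problem Formulation

### A. Agent Dynamic Model and Assumption

Each node $i\in\mathcal V=\{1,\dots,n\}$ has a state $x_{i,t}\in\mathbb R^m$. In round $t\ge0$ it broadcasts the innovation
$$\xi_{i,t}=x_{i,t+1}-x_{i,t},\qquad x_{i,0}=0 .$$
A private initial state, sent as the first message as in [1], is represented by $x_{i,1}$. We describe the speed of convergence by an envelope $\sigma=(\sigma_t)_{t\ge0}$.

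**Assumption 1.** The envelope is positive and tends to zero. For some $\kappa>0$, it satisfies $\kappa\sigma_t\le\sigma_{t+1}\le\sigma_t$ for all $t$.

Let $\mathcal X(\sigma)$ be the set of all executions, from any dynamics, that have a common limit $x^*$ with $\|x_{i,t}-x^*\|\le\sigma_t$ for all $i$ and $t$.

### B. Colluding Eavesdropping Adversaries

Before the execution, the coalition selects a set $\mathcal K$ of $k$ distinct nodes, possibly at random, where $2\le k\le n$. It intercepts $\xi_{i,t}$, $i\in\mathcal K$, when $\mu_{i,t}=1$. The $\mu_{i,t}$ are independent Bernoulli variables with mean $\gamma\in(0,1)$, independent of the execution. The estimate $\hat x$ is any measurable function of the whole record $(\mu_{i,t},\mu_{i,t}\xi_{i,t})_{i\in\mathcal K,\,t\ge0}$. Adversaries that also hear incoming messages are treated in Corollary 2.

Define
$$S_t=\{i\in\mathcal K:\mu_{i,0}=\dots=\mu_{i,t-1}=1\},\qquad N_t=|S_t|,\qquad \ell=\Big\lfloor\frac{\log k}{\log(1/\gamma)}\Big\rfloor ,$$
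with $S_0=\mathcal K$. The coalition knows $x_{i,t}$ exactly for $i\in S_t$. Since $k\gamma^{\ell+1}<1\le k\gamma^\ell$, the last such nodes are lost around time $\ell$. In particular, the event $\mathcal A=\{N_{\ell+1}=0\}$ satisfies
$$\mathbb P(\mathcal A)=(1-\gamma^{\ell+1})^k\ge(1-1/k)^k\ge1/4. \tag{1}$$

### C. Protection Against a Coalition

Once all estimators are allowed, the limit of any single execution can be guessed. We therefore apply the mean-square criterion of [1] to a class of executions.

**Definition 1.** The protection of a class $\mathcal X$ against $k$ adversaries is
$$\epsilon_k(\mathcal X)=\inf_{\mathcal K,\hat x}\ \sup_{\mathcal X}\ \mathbb E\|\hat x-x^*\|^2 .$$

Each of our lower bounds comes from one random execution whose distribution the coalition may know.

**Problem Statement:** Determine the order of $\epsilon_k$ for $\mathcal X(\sigma)$ and for the executions of DICO, and determine how much a different code can increase it on $\mathcal X(\sigma)$.

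## III. System-Level Protection Analysis

### A. Innovation-based Communication

Averaging inverse-probability estimates over the tapped nodes gives the error $\frac{\bar\gamma}{\gamma k^2}\sum_{i\in\mathcal K}\sum_t\|\xi_{i,t}\|^2$. This is $O(1/k)$ when the quadratic variations are bounded. The coalition can also use the states that it knows exactly. Let
$$\hat\xi_t=\frac1{k\gamma}\sum_{i\in\mathcal K}\mu_{i,t}\xi_{i,t},\qquad Y_s=\frac1{N_s}\sum_{i\in S_s}x_{i,s},$$
with $Y_s=Y_{s-1}$ if $N_s=0$. Given $T\ge\ell$ and weights $p_0,\dots,p_\ell\ge0$ with sum one, our attack is
$$\hat x=\sum_{s=0}^{\ell}p_sY_s+\sum_{t=0}^{T-1}F_t\hat\xi_t,\qquad F_t=\sum_{s\le\min\{t,\ell\}}p_s. \tag{2}$$

To choose the weights, consider an electrical ladder on the vertices $0,\dots,T$ with $T=\ell+k$. Join $t$ to $t+1$ by a resistance $\sigma_t^2$. For $1\le t\le\ell$, also join $t$ to $0$ by a resistance $\sigma_t^2\gamma^{-t}$. The effective resistance between $0$ and $T$ is
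$$R_k=r_\ell+\sum_{t=\ell}^{\ell+k-1}\sigma_t^2,\qquad r_0=0,\quad \frac1{r_t}=\frac1{r_{t-1}+\sigma_{t-1}^2}+\frac{\gamma^t}{\sigma_t^2}. \tag{3}$$

**Theorem 1.** *Under Assumption 1, there is $C=C(\gamma,\kappa)$ such that*
$$\frac{\bar\gamma^2}{384\pi^2}\,\frac{R_k}{k}\ \le\ \epsilon_k(\mathcal X(\sigma))\ \le\ C\,\frac{R_k}{k}.$$
*The upper bound is achieved by (2) for every choice of $\mathcal K$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Write $\epsilon_k=\epsilon_k(\mathcal X(\sigma))$.*

*(i) If $\sigma_t=\sigma_0\rho^t$ with $\rho\in(0,1)$, then, with constants depending on $\gamma$ and $\rho$,*
$$\frac{\epsilon_k}{\sigma_0^2}\asymp\begin{cases}1/k,&\gamma<\rho^2,\\ 1/(k\log k),&\gamma=\rho^2,\\ k^{-\beta},&\gamma>\rho^2.\end{cases}$$

*(ii) If moreover $\rho\ge\gamma^{1/4}$, then $\epsilon_k\asymp\sigma_0^2\min\{1,\frac1{k(1-\rho)}\}$, with constants depending only on $\gamma$.*

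*(iii) If $\sigma_t=\sigma_0(1+t)^{-q}$, then $\epsilon_k/\sigma_0^2$ is of order $k^{-2q}$ for $0<q<\frac12$, $(\log k)/k$ for $q=\frac12$, and $1/k$ for $q>\frac12$. The constants depend on $\gamma$ and $q$.*

*Proof.* See Appendix B. ∎

Part (ii) limits the trade-off between speed and protection discussed in [1]. However the trajectories oscillate inside the envelope, protection of order $\sigma_0^2$ requires a time constant $1/(1-\rho)$ at least of order $k$.

### B. Arbitrary Lossless Communication

A *keyless lossless code* lets each node send arbitrary, possibly randomized, causal messages, provided that $x_{i,t}$ is a known function of the messages of node $i$ in rounds $0,\dots,t-1$. The interception model is unchanged.

**Theorem 2.** *Under Assumption 1, every keyless lossless code has $\epsilon_k(\mathcal X(\sigma))\le C(\gamma,\kappa)\,\sigma_\ell^2$. For given $k$ and $\gamma$, some such code has $\epsilon_k(\mathcal X(\sigma))\ge\sigma_\ell^2/4$.*

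*Proof.* The coalition can compute $Y_\ell$ under any such code. If $N_\ell>0$, then $\|Y_\ell-x^*\|\le\sigma_\ell$. The event $N_\ell=0$ contributes at most $C\sigma_\ell^2$ by (8) in the Appendix.

For the lower bound we use the idea of dynamic secrets [14]. In each round $s<\ell$, a node appends a fresh random sign to its innovation. In round $\ell$ it multiplies its innovation by the product of these signs. Fix a unit vector $b$. Consider two equally likely executions in which every state is $0$ up to time $\ell$ and afterwards equals $\sigma_\ell b$ in the first and $-\sigma_\ell b$ in the second. On $\mathcal A$, each message of round $\ell$ is either missed or multiplied by an unseen sign. The record is then independent of the execution, so the conditional error is at least $\sigma_\ell^2$. Now apply (1). ∎

*Remark 1.* When $\sigma_t=\sigma_0\rho^t$, higher-order differencing cannot beat $1/k$. Suppose that a node sends $y_t=\sum_jh_jx_{i,t+1-j}$, where $h(z)=\sum_jh_jz^j$ is a fixed nonzero polynomial and states with negative index are zero. If $h(1)\ne0$, then $y_t\to h(1)x^*$ and the protection is zero. Otherwise $\|y_t\|\le C\sigma_0\rho^t$, and
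$$\sum_ty_tz^t=h(z)\Big(\frac{x^*}{1-z}+E(z)\Big)$$
with $E$ analytic for $|z|<1/\rho$. If $h$ vanishes to order $j$ at $1$, differentiating $j-1$ times there gives $x^*=\sum_tc_ty_t$ with $c_t$ a known polynomial in $t$. Inverse-probability weighting of this sum, averaged over $\mathcal K$, has error $O(1/k)$.

## IV. Application to Distributed Optimization

The executions in the lower bound of Theorem 1 need not come from an optimization algorithm. We now determine the protection of DICO itself, with the EXTRA update [7] used in the experiments of [1].

### A. Protection of DICO

The nodes seek the minimizer $x^*$ of $\sum_if_i$. Let $X_t$ and $\nabla\mathbf f(X_t)$ have rows $x_{i,t}$ and $\nabla f_i(x_{i,t})$. Let $W$ be doubly stochastic and put $\tilde W=(I+W)/2$. With zero initial states, the iteration is
$$\begin{aligned}X_0&=0,\qquad X_1=-\alpha\nabla\mathbf f(X_0),\\ X_{t+2}&=2\tilde WX_{t+1}-\tilde WX_t-\alpha\big(\nabla\mathbf f(X_{t+1})-\nabla\mathbf f(X_t)\big).\end{aligned} \tag{4}$$
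Averaging over the nodes and telescoping gives
$$x^{\mathcal V}_{t+1}=x^{\mathcal V}_t-\frac\alpha n\sum_i\nabla f_i(x_{i,t}). \tag{5}$$

Fix $0<\nu<L$ and $D>0$. Let $\mathcal F$ be the set of executions of (4) in which each $f_i$ is $\nu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le LD$. The coalition may know everything except the functions $f_i$.

**Assumption 2.** The dimension is $m\ge2$ and $W$ is symmetric. For some $\lambda\in[0,1)$, the eigenvalues of $\tilde W$ on $\mathbf 1^\perp$ are at most $\lambda^2$, and $0<\alpha\le(1-\lambda)/(8L)$.

**Theorem 3.** *Let $\rho=1-\alpha\nu$ and $H=\sum_{t=0}^{\ell}(\sqrt\gamma/\rho)^t$. Under Assumption 2,*
$$\epsilon_k(\mathcal F)\asymp\frac{D^2}{kH^2}\asymp D^2\begin{cases}1/k,&\gamma<\rho^2,\\ 1/(k\log^2k),&\gamma=\rho^2,\\ k^{-\beta},&\gamma>\rho^2,\end{cases} \tag{6}$$
*with constants depending only on $\gamma,\alpha,\nu,L,\lambda$. The upper bound is achieved by (2) with a uniformly random $\mathcal K$ and $T=O(\log k)$. The lower bound needs only $m\ge2$ and $0<\alpha\nu<1$, and holds for every doubly stochastic $W$.*

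*Proof.* See Appendix C. ∎

The transition occurs at the step size $\alpha=(1-\sqrt\gamma)/\nu$, whenever Assumption 2 admits it.

*Remark 2.* At the transition, DICO loses a factor $\log k$ relative to Corollary 1(i). The reason is that the sampling error of $Y_s$ comes from disagreement between the nodes. Arbitrary dynamics can maintain disagreement of order $\rho^t$ in every round. In DICO, the disagreement divided by $\rho^t$ is square-summable (Lemma 3), so one fixed budget must be spread over $\ell$ rounds.

### B. Adversaries that Hear Incoming Messages

In [1], an adversary can intercept both the incoming and the outgoing messages of its node. Overlapping neighborhoods then raise the effective interception probability.

**Corollary 2.** *Let Assumption 2 hold on an undirected graph in which every neighborhood, including the node itself, has size $d$. Let $n\ge2d^2$. Place an adversary at every node. In each round, independently with probability $\gamma$, it captures all broadcasts of its neighborhood. Then (6) holds with $k=n$ and with $\gamma$ replaced by $1-\bar\gamma^d$. The constants also depend on $d$.*

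*Proof.* Each node is heard with probability $1-\bar\gamma^d$, independently over rounds. The lower bound uses independence across nodes only in (1). The events $\{i\notin S_{\ell+1}\}$ are decreasing in the adversaries' success indicators. Decreasing events of independent variables are positively correlated [16], so $\mathbb P(\mathcal A)\ge1/4$ still holds.

For the upper bound, greedily select a set $\mathcal K$ of at least $n/d^2$ nodes with disjoint neighborhoods. These nodes are heard independently. Apply (15) and Lemma 3, noting that $\Gamma_{\mathcal K}\le d^2\Gamma_{\mathcal V}$. ∎

## V. Conclusion

For networks that converge at rate $\rho^t$, the protection of innovation sharing against a coalition changes order at $\gamma=\rho^2$. Above this threshold, no keyless lossless code does better by more than a constant factor. Below it, the protection is of order $1/k$, and other codes do polynomially better. DICO has the same threshold under Assumption 2.

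Our constants are not optimized and are not uniform in $\gamma$. We have not determined the protection of DICO for larger step sizes, or against coalitions that move their taps during the execution.

## References

[1] D. Maity and V. S. Mai, "Ensuring system-level protection against eavesdropping adversaries in distributed dynamical systems," arXiv:2409.09539, 2024.

[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," arXiv:1709.04530.

[3] D. Maity and P. Tsiotras, "Multi-agent consensus subject to communication and privacy constraints," *IEEE Trans. Control Netw. Syst.*, 2022.

[4] D. Maity and K. Chakrabarti, "On model protection in federated learning against eavesdropping attacks," arXiv:2504.02114, 2025.

[5] N. A. Kherani and U. Mitra, "MaxModShift: Model privacy via designed shifts," arXiv:2608.09328, 2026.

[6] H. Gao, Y. Wang, and A. Nedić, "Dynamics based privacy preservation in decentralized optimization," arXiv:2207.05350, 2022.

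[7] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

[8] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, 1952.

[9] H. D. Patterson, "Sampling on successive occasions with partial replacement of units," *J. Roy. Statist. Soc. B*, 1950.

[10] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, 2007.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

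[14] S. Xiao, W. Gong, and D. Towsley, "Secure wireless communication with dynamic secrets," *Proc. IEEE INFOCOM*, 2010.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Ch. 2, Cambridge Univ. Press, 2016.

[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

## Appendix

**Lemma 1.** *Fix $\mathcal K$ and let $\sigma$ satisfy Assumption 1. Suppose that $\frac1k\sum_{i\in\mathcal K}\|x_{i,t}-x^*\|^2\le\sigma_t^2$ for all $t$, and put $\delta_t^2=\frac1k\sum_{i\in\mathcal K}\|x_{i,t}-x_t^{\mathcal K}\|^2\le\sigma_t^2$. Then (2) satisfies*
$$\mathbb E\|\hat x-x^*\|^2\le4\sigma_T^2+\frac{C(\gamma,\kappa)}k\Big[\sum_{t<T}F_t^2\sigma_t^2+\sum_{s\le\ell}\frac{p_s^2\delta_s^2}{\gamma^s}+\max_{s\le\ell}\frac{p_s^2\sigma_s^2}{\gamma^s}\Big]. \tag{7}$$

*Proof.* Let $Z_s=\mathbf 1\{N_s>0\}(Y_s-x_s^{\mathcal K})$ and $U_s=\mathbf 1\{N_s=0\}(Y_s-x_s^{\mathcal K})$. Averaging the identities $x_T^{\mathcal K}=x_s^{\mathcal K}+\sum_{t=s}^{T-1}\xi_t^{\mathcal K}$ with weights $p_s$ gives
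$$\hat x-x^*=(x_T^{\mathcal K}-x^*)+\sum_{t<T}F_t(\hat\xi_t-\xi^{\mathcal K}_t)+\sum_sp_sZ_s+\sum_sp_sU_s .$$
The first term has norm at most $\sigma_T$. The second is a sum of independent centered vectors, so its mean square is
$$\frac{\bar\gamma}{\gamma k^2}\sum_{t<T}F_t^2\sum_{i\in\mathcal K}\|\xi_{i,t}\|^2\le\frac{4\bar\gamma}{\gamma k}\sum_{t<T}F_t^2\sigma_t^2 .$$

For the third term, let $s\le t$. Given $S_s$ and $N_t$, the set $S_t$ is a uniform subset of $S_s$ of size $N_t$. Hence, on $\{N_s>0\}$,
$$\mathbb E[Z_t\mid S_s,N_t]=\mathbf 1\{N_t>0\}\frac1{N_s}\sum_{i\in S_s}(x_{i,t}-x_t^{\mathcal K}).$$
Given $N_s$, the set $S_s$ is a uniform sample from $\mathcal K$ without replacement. The average on the right therefore has conditional mean square at most $\delta_t^2/N_s$, and that of $Z_s$ is at most $\delta_s^2/N_s$. Since $N_s$ is binomial with parameters $k$ and $\gamma^s$, the Cauchy–Schwarz inequality gives
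$$|\mathbb E\langle Z_s,Z_t\rangle|\le\delta_s\delta_t\,\mathbb E\frac2{N_s+1}\le\frac{2\delta_s\delta_t}{k\gamma^s}.$$
With $b_s=p_s\delta_s\gamma^{-s/2}$, it follows that
$$\mathbb E\Big\|\sum_sp_sZ_s\Big\|^2\le\frac2k\sum_{s,t}b_sb_t\gamma^{|t-s|/2}\le\frac2k\,\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\sum_sb_s^2 .$$

For the fourth term, condition on all the counts $N_t$, and let $u$ be the last time with $N_u>0$. If $N_s=0$, then $u<s$ and $Y_s=Y_u$. By symmetry and Jensen's inequality, $Y_u-x^*$ has conditional mean square at most $\sigma_u^2$. Also $\|x_s^{\mathcal K}-x^*\|\le\sigma_u$. A given value $u$ has probability at most $\mathbb P(N_{u+1}=0)\le e^{-k\gamma^{u+1}}$.

Write $u=s-1-j$. For $s\le\ell$, both $k\gamma^s$ and $\gamma^{-j}$ are at least one, so $k\gamma^{u+1}\ge(k\gamma^s+\gamma^{-j})/2$. Therefore
$$\mathbb E\|U_s\|^2\le4\sigma_s^2e^{-k\gamma^s/2}\sum_{j\ge0}\kappa^{-2j-2}e^{-\gamma^{-j}/2}\le\frac{C\sigma_s^2}{(k\gamma^s)^2}. \tag{8}$$
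By Minkowski's inequality and $k\gamma^s\ge\gamma^{s-\ell}$, the $L^2$ norm of $\sum_sp_sU_s$ is at most
$$Ck^{-1/2}\max_{s\le\ell}\big(p_s\sigma_s\gamma^{-s/2}\big)\sum_{s\le\ell}\gamma^{(\ell-s)/2}.$$
Combining the four bounds proves (7). ∎

Call a real sequence $a$ a *profile* if $a_0=0$ and $a_t=1$ for all large $t$. For a nonincreasing sequence $\omega\ge0$, define, with $0/0=0$,
$$\mathcal E_\omega(a)=\sum_{t\ge0}\frac{(a_{t+1}-a_t)^2}{\omega_t^2}+\sum_{t=1}^{\ell}\frac{\gamma^ta_t^2}{\omega_t^2}.$$

**Lemma 2.** *Let $\mathcal E_\omega(a)<\infty$ and $\Delta>0$. Let $\theta/\Delta$ and the $\zeta_{i,t}$ be independent, each with density $\cos^2(\pi z/2)$ on $[-1,1]$. Consider the scalar execution*
$$x_{i,0}=0,\qquad x_{i,t}=\theta a_t+\omega_t\zeta_{i,t}\quad(t\ge1). \tag{9}$$
*For every $\mathcal K$, every estimate $\hat\theta$ satisfies*
$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{16\pi^2}\Big(\frac1{\Delta^2}+\frac{4k\,\mathcal E_\omega(a)}{\bar\gamma^2}\Big)^{-1}. \tag{10}$$

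*Proof.* Condition on an interception pattern in $\mathcal A$. Let $v(i,t)=\min\{v\ge t:\mu_{i,v}=0\}$, which is finite almost surely. Put $c_{i,t}=0$ if $i\in S_t$, and $c_{i,t}=a_{v(i,t)}$ otherwise. Whenever $\mu_{i,t}=1$, we have $c_{i,t+1}=c_{i,t}$. Every intercepted innovation is therefore an increment of
$$y_{i,0}=0,\qquad y_{i,t}=x_{i,t}-\theta c_{i,t}=\theta(a_t-c_{i,t})+\omega_t\zeta_{i,t}.$$
We may thus reveal all the $y_{i,t}$ to the coalition.

Only finitely many coefficients $a_t-c_{i,t}$ are nonzero, and $\omega_t>0$ for each of them because $\mathcal E_\omega(a)<\infty$. The remaining $y_{i,t}$ are independent noise, on which we condition. Let $\varphi$ be the joint density of $\theta$ and the informative $y_{i,t}$. It is continuously differentiable with compact support, so integration by parts gives $\mathbb E[(\hat\theta-\theta)\,\partial_\theta\log\varphi]=1$.

The density $\cos^2(\pi z/2)$ has Fisher information $\pi^2$. Hence $\partial_\theta\log\varphi$, a sum of independent centered terms, has variance $\pi^2(\Delta^{-2}+J)$, where
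$$J=\sum_{i\in\mathcal K}\sum_{t\ge1}\frac{(a_t-c_{i,t})^2}{\omega_t^2}.$$
By Cauchy–Schwarz, the conditional error is at least $\pi^{-2}(\Delta^{-2}+J)^{-1}$. A second application, over the patterns, gives
$$\mathbb E(\hat\theta-\theta)^2\ge\frac{\mathbb P(\mathcal A)^2}{\pi^2\big(\Delta^{-2}+\mathbb E[\mathbf 1_{\mathcal A}J]\big)}.$$

On $\mathcal A$, the terms of $J$ with $i\in S_t$ have $t\le\ell$. They contribute at most $k\sum_{t=1}^\ell\gamma^ta_t^2/\omega_t^2$ in expectation. For the other terms, write
$$a_{v(i,t)}-a_t=\sum_{u\ge t}(a_{u+1}-a_u)\,\mu_{i,t}\cdots\mu_{i,u}.$$
As $\omega$ is nonincreasing, the $L^2$ norm of $(a_{v(i,t)}-a_t)/\omega_t$ is at most $\sum_{u\ge t}\gamma^{(u-t)/2}|a_{u+1}-a_u|/\omega_u$. By Young's convolution inequality, these terms contribute at most $k(1-\sqrt\gamma)^{-2}\sum_u(a_{u+1}-a_u)^2/\omega_u^2$. Thus $\mathbb E[\mathbf 1_{\mathcal A}J]\le4k\mathcal E_\omega(a)/\bar\gamma^2$, and (1) completes the proof. ∎

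### A. Proof of Theorem 1

Let $T=\ell+k$. The Dirichlet and Thomson principles [15], applied to the ladder, state that
$$\frac1{R_k}=\min_a\mathcal E_\sigma(a),\qquad R_k=\min_p\Big[\sum_{t<T}F_t^2\sigma_t^2+\sum_{s=1}^\ell\frac{p_s^2\sigma_s^2}{\gamma^s}\Big]. \tag{11}$$
The first minimum is over profiles with $a_t=1$ for $t\ge T$. It is attained by the voltage, which lies in $[0,1]$. The second is over $p_0,\dots,p_\ell$ with sum one. It is attained by the currents entering vertex $0$, which are nonnegative. Here $p_0$ is the current in the first series resistor.

For the upper bound, use these currents in (2). The bracket in (7) is at most $2R_k$, and (3) gives $\sigma_T^2\le R_k/k$.

For the lower bound, let $a$ be the voltage, $\omega=\sigma/2$ and $\Delta^2=R_k/(8k)$. Use (9) in one coordinate and zero in the others, so that $x^*$ has coordinate $\theta$. The execution lies in $\mathcal X(\sigma)$ provided that $\Delta(1-a_t)\le\sigma_t/2$ for all $t$.

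For $t\le\ell$, this follows from $R_k\le\sigma_\ell^2\gamma^{-\ell}+k\sigma_\ell^2\le2k\sigma_t^2$. For $\ell<t<T$, Ohm's law gives
$$(1-a_t)^2\le1-a_t=\frac1{R_k}\sum_{u=t}^{T-1}\sigma_u^2\le\frac{k\sigma_t^2}{R_k},$$
which suffices. For $t\ge T$ we have $a_t=1$. Finally, $\mathcal E_\omega(a)=4/R_k$, so the right side of (10) is at least $\bar\gamma^2R_k/(384\pi^2k)$. ∎

### B. Proof of Corollary 1

By scaling, let $\sigma_0=1$.

(i) Let $G=\sum_{t=0}^\ell(\gamma/\rho^2)^t$. The profile $a_t=\mathbf 1\{t\ge1\}$ in (11) gives $R_k\ge1/G$. For any weights $p$, Young's inequality gives
$$\sum_{t\ge0}F_t^2\rho^{2t}\le(1-\rho)^{-2}\sum_{s\le\ell}p_s^2\rho^{2s}. \tag{12}$$
Taking $p_s=(\gamma/\rho^2)^s/G$ in (11) now gives $R_k\le C/G$. Hence $\epsilon_k\asymp1/(kG)$. Summing the geometric series and using $k\gamma^\ell\asymp1$ gives the three cases.

(ii) Let $M=\min\{k,\lfloor1/(1-\rho)\rfloor\}$. The choice $p_0=1$ gives $R_k\le\sum_{t<T}\rho^{2t}\le C(\gamma)M$. The profile $a_t=\min\{1,t/M\}$ gives
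$$\frac1{R_k}\le\frac{\rho^{-2M}}M+\frac1{M^2}\sum_{t\ge1}t^2\gamma^{t/2}\le\frac{C(\gamma)}M,$$
because $\rho^{-M}\le e^{1/\rho}$. Apply Theorem 1 with $\kappa=\gamma^{1/4}$.

(iii) We have $\sum_{t=\ell}^{T-1}\sigma_t^2\le R_k\le\sum_{t<T}\sigma_t^2$. The profile from (i) also gives $1/R_k\le\sum_{t\ge0}\gamma^t(1+t)^{2q}<\infty$. Since $\ell=O(\log k)$, the resistance has order $k^{1-2q}$, $\log k$ or $1$ in the three cases. ∎

### C. Proof of Theorem 3

Define the weighted disagreement of a set of nodes by
$$\Gamma_{\mathcal K}=\frac1{|\mathcal K|}\sum_{i\in\mathcal K}\sum_{t\ge0}\rho^{-2t}\|x_{i,t}-x_t^{\mathcal V}\|^2 .$$

**Lemma 3.** *Under Assumption 2, every execution in $\mathcal F$ satisfies $\|x_t^{\mathcal V}-x^*\|\le CD\rho^t$ and $\Gamma_{\mathcal V}\le CD^2$.*

*Proof.* Use the norm $\|X\|^2=\frac1n\sum_i\|X_i\|^2$ and its inner product. Split $X=X^\parallel+X^\perp$ into its consensus part and the orthogonal remainder. Let $X^*$ have all rows equal to $x^*$, and put
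$$e_t=X_t-X^*,\qquad g^*=\nabla\mathbf f(X^*),\qquad u_t=\nabla\mathbf f(X_t)-g^*-\nu e_t .$$
Strong convexity gives $\|e_0\|\le LD/\nu$, and so $\|g^*\|\le CD$. Co-coercivity of the gradient of $f_i-\frac\nu2\|\cdot\|^2$ gives $\|u_t\|^2\le L\langle u_t,e_t\rangle$.

Consider the component of (4) along an eigenvector of $\tilde W$ in $\mathbf 1^\perp$, with eigenvalue $w\in[0,\lambda^2]$. In this component $e_0=0$ and $e_1=-\alpha(u_0+g^*)$. The transforms $\hat e=\sum_te_tz^{-t}$ and $\hat u=\sum_tu_tz^{-t}$ therefore satisfy
$$\hat e=-\alpha\,\frac{(z-1)\hat u+zg^*}{P(z)},\qquad P(z)=P_0(z)+\alpha\nu(z-1),\quad P_0(z)=z^2-2wz+w .$$

Let $|z|\ge\rho$, and note that $1-\rho\le(1-\lambda)/8\le(1-w)/8$. The roots of $P_0$ have modulus $\sqrt w\le\lambda$ and midpoint $w$. Both are at distance at least $\frac78(1-\lambda)$ from $z$, and one is at distance at least $|z-w|$. Moreover $|z-w|\ge\frac78(1-w)$, so $|z-1|\le\frac{15}7|z-w|$. Thus
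$$|P_0(z)|\ge\tfrac{49}{120}(1-\lambda)|z-1|\ge3\alpha L|z-1|,$$
and consequently
$$|P(z)|\ge\tfrac23|P_0(z)|\ge\max\big\{2\alpha L|z-1|,\ \tfrac12(1-\lambda)^2\big\}.$$

Fix $N$ and let $U^2=\sum_{t<N}\rho^{-2t}\|u_t\|^2$. By causality, we may set $u_t=0$ for $t\ge N$ when bounding $e_t^\perp$ for $t<N$. Parseval's identity on $|z|=\rho$, summed over the eigenvectors, gives
$$\Big(\sum_{t<N}\rho^{-2t}\|e_t^\perp\|^2\Big)^{1/2}\le\frac U{2L}+CD. \tag{13}$$

By (5), $e_{t+1}^\parallel=\rho e_t^\parallel-\alpha u_t^\parallel$. Co-coercivity then gives
$$\|e_{t+1}^\parallel\|^2\le\rho^2\|e_t^\parallel\|^2-2\alpha\rho\Big(\frac{\|u_t\|^2}L-\|u_t\|\|e_t^\perp\|\Big)+\alpha^2\|u_t\|^2 .$$
Multiply by $\rho^{-2t}$, sum over $t<N$, and use Cauchy–Schwarz with (13). This yields
$$\rho^{2-2N}\|e_N^\parallel\|^2+\frac\alpha L(\rho-\alpha L)U^2\le\rho^2\|e_0\|^2+CDU. \tag{14}$$
Since $\rho-\alpha L\ge3/4$, we obtain $U\le CD$ uniformly in $N$. The two claims now follow from (14) and (13). ∎

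*Upper bound.* By Lemma 3, the hypothesis of Lemma 1 holds with $\sigma_t^2=C(D^2+\Gamma_{\mathcal K})\rho^{2t}$. Also $\sum_t\rho^{-2t}\delta_t^2\le\Gamma_{\mathcal K}$. Take $p_s=(\sqrt\gamma/\rho)^s/H$, so that $p_s^2\gamma^{-s}=\rho^{-2s}/H^2$. Take the least $T\ge\ell$ with $\rho^{2T}\le1/(kH^2)$, which is $O(\log k)$. These choices do not depend on the execution. Then (7) and (12) give
$$\mathbb E\big[\|\hat x-x^*\|^2\mid\mathcal K\big]\le\frac{C(D^2+\Gamma_{\mathcal K})}{kH^2}. \tag{15}$$
For a uniformly random $\mathcal K$, we have $\mathbb E\Gamma_{\mathcal K}=\Gamma_{\mathcal V}\le CD^2$.

*Lower bound.* By scaling, let $D=2$. It suffices to treat $m=2$, since further coordinates with cost $\frac\nu2\|\cdot\|^2$ remain at zero. For a small constant $\eta>0$, put
$$\eta_t^2=\frac{\eta^2}H\Big(\frac{\sqrt\gamma}\rho\Big)^t,\qquad\omega_t=\eta_t\rho^t\qquad(0\le t\le\ell),$$
and $\omega_t=0$ for $t>\ell$. Then $\sum_{t\le\ell}\eta_t^2=\eta^2$, and $\omega_{t+1}\le\tau\omega_t$ with $\tau=(\rho\sqrt\gamma)^{1/2}<1$.

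Let $z_{i,t}$ be the execution (9) with $a_t=\mathbf 1\{t\ge1\}$ and $\Delta=\omega_0$. Here $\mathcal E_\omega(a)=H^2/\eta^2$ and $\Delta^{-2}=H/\eta^2$. By Lemma 2, the error in estimating $\theta$ is at least $\eta^2/(CkH^2)$. It remains to construct admissible functions for which $x^*=(-1,\theta)$, the second coordinate of $x_{i,t}$ is $z_{i,t}$, and the first coordinate is deterministic.

*Step 1: The required gradients.* Let $v_{i,t}=z_{i,t}-\theta$, so that $|v_{i,t}|\le\omega_t$ for all $t\ge0$. Define vectors $g_t\in\mathbb R^n$ by
$$\alpha g_0=-z_1,\qquad\alpha(g_{t+1}-g_t)=-v_{t+2}+2\tilde Wv_{t+1}-\tilde Wv_t .$$
Then $z$ satisfies (4) with gradients $g_t$. For $t>\ell$, the vector $g_t$ has a constant value $g_\infty$, and the telescoping behind (5) gives $\sum_ig_{i,\infty}=0$. Since $\tilde W$ is stochastic, $|g_{i,t}-g_{i,\infty}|\le4\omega_t/(\alpha(1-\tau))$.

Put $\chi=(L-\nu)/2$ and $h_{i,t}=g_{i,t}-g_{i,\infty}-(\nu+\chi)v_{i,t}$. Then $|h_{i,t}|\le B_0\omega_t$, where $B_0=L+4/(\alpha(1-\tau))$.

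*Step 2: The functions.* The intervals $I_t=(\rho^{t+1/2},\rho^{t-1/2})$ are disjoint. Fix a smooth $\psi$ with compact support in $I_0$ that equals one on $[\rho^{1/4},1]$. Define
$$B=B_0\max_{0\le j\le2}\sup|\psi^{(j)}|,\qquad M=2B/\chi,\qquad\Lambda=4B^2/\chi .$$
Let $\Phi\in C^1(\mathbb R)$ satisfy $\Phi'(0)=0$ and, piecewise, $\Phi''=\nu+\Lambda\sum_{t\le\ell}\eta_t^2\mathbf 1_{I_t}$. In the coordinates $x=(-1,\theta)+(u,v)$, set
$$f_i=\Phi(u)+\frac{\nu+\chi}2v^2+g_{i,\infty}v+\sum_{t=0}^\ell h_{i,t}M\omega_t\,\psi\Big(\frac u{\rho^t}\Big)\sin\frac{v-v_{i,t}}{M\omega_t}.$$
Choose $\eta$, independently of $k$, $n$ and $W$, so small that
$$3\Lambda\eta^2\le\chi,\qquad\Lambda\eta^2\le\nu\rho^{3/2}(1-\rho^{1/4}),\qquad2\eta\le\alpha L. \tag{16}$$

*Step 3: Admissibility.* For $u\in I_t$ with $t\le\ell$, only the $t$-th term of the sum is active. Its second derivatives satisfy
$$|\partial_{uu}|\le BM\eta_t^2=\tfrac12\Lambda\eta_t^2,\qquad|\partial_{uv}|\le B\eta_t,\qquad|\partial_{vv}|\le B/M=\tfrac12\chi .$$
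Hence the diagonal entries of $\nabla^2f_i-\nu I$ lie in $[\frac12\Lambda\eta_t^2,\frac32\Lambda\eta_t^2]$ and $[\frac12\chi,\frac32\chi]$. Its determinant is at least $\frac14\Lambda\chi\eta_t^2-B^2\eta_t^2=0$. By (16), its trace is at most $2\chi=L-\nu$. Outside the closures of these strips, the matrix equals $\mathrm{diag}(0,\chi)$.

Thus $f_i$ is $C^1$, with $\nu I\preceq\nabla^2f_i\preceq LI$ off finitely many lines. It is therefore $\nu$-strongly convex with an $L$-Lipschitz gradient. Its gradient at $(u,v)=(0,0)$ is $(0,g_{i,\infty})$. These gradients sum to zero, so $x^*=(-1,\theta)$.

*Step 4: The execution.* Let $u_0=1$ and $u_{t+1}=u_t-\alpha\Phi'(u_t)$, a deterministic sequence. If $0\le u_t\le\rho^t$, then
$$0\le\frac{u_t}{\rho^t}-\frac{u_{t+1}}{\rho^{t+1}}=\frac{\alpha(\Phi'(u_t)-\nu u_t)}{\rho^{t+1}}\le\frac{\alpha\Lambda}{\rho^{3/2}}\sum_{j=t}^\ell\eta_j^2\rho^{j-t}.$$
Summed over $t$, the right side is at most $\Lambda\eta^2/(\nu\rho^{3/2})\le1-\rho^{1/4}$. By induction, $u_t/\rho^t\in[\rho^{1/4},1]$ for all $t$.

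At the point $(u_t,v_{i,t})$ with $t\le\ell$, the active cutoff equals one and its sine vanishes. For $t>\ell$, no term is active and $v_{i,t}=0$. In both cases
$$\nabla f_i=(\Phi'(u_t),\,g_{i,t}).$$
Hence $x_{i,t}=(u_t-1,z_{i,t})$ is the execution of (4). Finally, $\|\nabla f_i(0)\|\le L+2\eta/\alpha\le2L=LD$, so this execution belongs to $\mathcal F$.

This proves $\epsilon_k(\mathcal F)\asymp D^2/(kH^2)$. The three cases in (6) follow by summing the geometric series $H$ and using $k\gamma^\ell\asymp1$. ∎
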